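# Decision Trees and Their Approximation by Voronoi Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Voronoi network (Vnet) assigns to a sample the label of the nearest of $K$ centers. We ask how many centers are needed to reproduce an axis-parallel decision tree with $l$ leaves in $\Re^d$, up to an error $\varepsilon$, under an arbitrary distribution. In a fixed dimension and for small $\varepsilon$, the answer is $\Theta(l^d)$. This curse of dimensionality does not last. For every fixed $\varepsilon<1/2$, the answer is $l^{\Theta(d)}$ while $d$ is below a constant times $\ln l$, and it falls to at most $l$ once $d\ge(\log_2l)/(2\varepsilon)$. The worst case over all dimensions is therefore $l^{\Theta(\ln l)}$. We also find what a smaller network can do. For trees of moderate precision and $2\le\kappa\le d/2$, the advantage over guessing that $l^\kappa$ centers can guarantee, as $l$ grows, is $\exp(-\Theta(d/\kappa))$.**

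***Index Terms*—Approximation error, decision trees, nearest neighbor classifiers, Voronoi networks.**

## I. Introduction

Prototype classifiers and decision trees (DTs) both cut the feature space into convex cells and attach a label to each cell. Krishna, Thathachar and Ramakrishnan [1] call the first model a *Voronoi network* (Vnet) and its prototypes *Vcenters*. They bound the approximation error (AE) of both models by means of an axis-parallel grid. The two bounds coincide, and they infer that the two models solve problems with the same efficiency.

A common upper bound does not compare the models with each other. In this paper we ask the direct question. If a DT with $l$ leaves solves a problem, how many Vcenters are needed to solve it almost as well?

### A. A Note on the Location of Vcenters

Vcenters may lie anywhere in $\Re^d$, and not only near the data. Our lower bounds therefore apply to every algorithm that outputs a Vnet. Our upper bound in high dimensions makes essential use of this freedom.

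### B. Approximation of Trees by Vnets

Earlier work is mostly concerned with exact representation. Salzberg *et al.* [2] count the examples needed to teach geometric concepts to the nearest neighbor rule. Bishop [3] shows that a planar subdivision with $l$ vertices is covered by the Voronoi diagram of $O(l^{2.5})$ points. Quadratic lower bounds for the related meshing problems come from many thin parallel strips [3], [4]. Hajnal *et al.* [5], DiCicco *et al.* [6] and Kilic *et al.* [7] study exact representation on the Boolean cube, the last including certain linear decision lists.

Such results do not determine the AE, because a Vnet that may err can ignore the places where exactness is expensive. To our knowledge, the cost of approximating a DT under an arbitrary distribution has not been determined before. We show that it is quasi-polynomial in $l$, that the hardest dimensions are of order $\ln l$, and that the lower bound survives when the Vnet is only asked to be right 51% of the time.

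Several tools are borrowed. Thin layers come from the planar examples above. Geometrically decreasing weights are used in [7], and the use of a spare coordinate to supply constant terms is familiar from [6] and [8]. Randomly shifted grids are used in [9] and [10]. The way we distribute resolution among coordinates resembles a hiding strategy in the caching game of [11].

Sections II and III fix the models and the problem. Section IV gives the upper and lower bounds and the main theorem, with two proofs deferred to Appendix II. Section V draws some consequences. Section VI treats networks that are too small to be accurate. Sections VII and VIII contain a discussion and a summary.

## II. Voronoi Networks and Decision Trees

The feature space is $\Re^d$, $d\ge2$, and the labels are $\pm1$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

A Vnet $v$ is a finite set of labeled Vcenters. Let $s(x)$ be the Vcenter nearest to $x$, with ties broken by index. Then $v(x)$ is the label of $s(x)$. We use two elementary properties. First, $s$ is constant on the segment from $x$ to $s(x)$. Second, $s(x)$ is a subgradient at $x$ of the convex function

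$$\varphi(x)=\max_s\left(\langle s,x\rangle-|s|^2/2\right).\tag{1}$$

In particular, the coordinate $s_i(x)$ is nondecreasing in $x_i$.

A DT $t$ is a binary tree whose internal nodes carry tests $x_i\le\theta$ and whose leaves carry labels. Each leaf corresponds to a box.

## III. Problem Formulation

For a probability measure $P$ on $\Re^d$, let $d_P(t,v)=P\{x:t(x)\ne v(x)\}$ and

$$e_K(t,P)=\inf\{d_P(t,v):v\text{ has at most }K\text{ Vcenters}\}.$$

*Definition III.1:* $K^*(l,d,\varepsilon)$ is the least $K$ such that $e_K(t,P)\le\varepsilon$ for every $P$ on $\Re^d$ and every DT $t$ with at most $l$ leaves. □

*Remark III.1:* When the true labels are given by $t$, the Bayes error is zero and $e_K(t,P)$ is the AE of [1]. For arbitrary labels, the risk of $v$ exceeds that of $t$ by at most $d_P(t,v)$.

## IV. Bounds on the Number of Vcenters

### A. Upper Bounds

The first bound is the grid construction of [1].

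*Proposition IV.1:* If $t$ has $l$ leaves and $K\ge(2l)^d$, then $e_K(t,P)=0$.

*Proof:* For each threshold $\theta$ on feature $i$, mark $\theta+\eta$ and $\theta+3\eta$ on the $i$th axis. If there is no such threshold, mark 0. Take the product of the marked sets as Vcenters, and give $s$ the label $t(s-2\eta\mathbf 1)$. For fixed $x$ and small $\eta>0$, we have $v(x)=t(x-2\eta\mathbf 1)=t(x)$. Dominated convergence completes the proof. ■

A single unused feature makes a large difference.

*Lemma IV.2:* If $t$ has $l$ leaves and never tests feature $j$, then $e_l(t,P)=0$.

*Proof:* Let the path to a leaf $W$ meet the tests $x_{i_r}\le\theta_r$, $r=0,1,\ldots$. Put $\sigma_r=-1$ if the $r$th test holds on $W$, and $\sigma_r=1$ otherwise. Define

$$A_W(x)=\sum_r\eta^r\sigma_r(x_{i_r}-\theta_r-\sqrt\eta)=\langle g_W,x\rangle+c_W.$$

Fix $x\in W$ and let $\eta$ be small. If the path to another leaf $W'$ parts from that to $W$ at depth $r$, then $A_W(x)-A_{W'}(x)\ge2\eta^{r+1/2}-O(\eta^{r+1})>0$. We can therefore fix $\eta$ so that the leaf of $x$ is the unique maximizer, except on a set of arbitrarily small probability.

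Let $\mathbf e_j$ be the $j$th unit vector, which is orthogonal to every $g_W$. Give the label of $W$ to the Vcenter $s_W=g_W/\rho+(\rho-c_W/\rho^2)\mathbf e_j$. Then

$$\langle s_W,x\rangle-|s_W|^2/2=\rho x_j-\rho^2/2+A_W(x)/\rho+O(\rho^{-2}).$$

Letting $\rho\to\infty$ proves the lemma. ■

*Theorem IV.3:* For every $P$ and every DT $t$ with $l$ leaves,

$$e_l(t,P)\le\frac{\log_2l}{2d}.$$

*Proof:* For an internal node $\nu$, let $\mu_\nu$ be the probability of reaching its less probable child. The binary entropy of $p$ is at least $2\min(p,1-p)$ bits. By the chain rule, $2\sum_\nu\mu_\nu$ is at most the entropy of the leaf reached, and hence at most $\log_2l$.

For some feature $j$, the sum of $\mu_\nu$ over the nodes testing $j$ is thus at most $(\log_2l)/(2d)$. Replace each of these nodes by its more probable child. A sample changes its leaf only if it entered the less probable child of such a node. Now apply Lemma IV.2. ■

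### B. Lower Bound

We first describe the idea. We stack thin bands, each carrying a random pattern that is fine in some coordinates and coarse in the others. A Vnet is constant between a sample and its Vcenter, so it can follow a pattern only by using Vcenters that are close at the scale of that pattern. The bands are so thin that samples on one vertical line have Vcenters in nearly the same horizontal position. As a result, the resolutions demanded by different bands multiply for a Vnet, whereas they add for a DT.

Fix $0<\delta\le1/100$ and integers $k\ge1$, $m\ge2$. Put $n=d-1$ and

$$Q=\lceil\delta^{-2}\rceil,\quad q=\frac Q\delta,\quad\omega=\frac{\delta}{dQ},\quad N=\left\lceil\frac{4d}{\delta^2}\ln\frac3\omega\right\rceil,$$

$$L=N\left\lceil\frac8{\delta\omega}\right\rceil,\quad\beta=\frac{\omega}{8qm^k},\quad h=\left(\frac{\beta\delta}{6n}\right)^2.$$

Note that $q$ depends only on $\delta$, and that $L$ is bounded by a polynomial in $d/\delta$.

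Write $x=(y,z)$ with $y\in\Re^n$. Let $P$ be uniform on

$$X=B\times(0,h],\qquad B=\{y:|y|_1\le n\}.$$

A *type* is a vector $a$ of $d$ nonnegative integers with sum $k$. There are $T=\binom{d+k-1}{k}$ types. Cut $X$ into $T$ horizontal bands of equal thickness, one for each type, and cut band $a$ into $Lm^{a_d}$ equal layers. In each layer of band $a$, place a grid whose side in coordinate $i\le n$ is $1/(qm^{a_i})$, shifted uniformly at random. Give every grid box a uniformly random sign. All these choices are independent.

The boxes of a layer that meet $X$ project into $2B$, whose volume is at most $(4e)^n$. Any two boxes of one grid are separated by a grid hyperplane, and such a hyperplane cuts no box. A DT $t$ that first finds the layer therefore computes the signs on $X$ with one leaf for each box. It has at most

$$TL(4eq)^nm^k\tag{2}$$

leaves.

In band $a$, let $\|\cdot\|$ be the $\ell_1$ norm in the rescaled coordinates in which the boxes are unit cubes. It dominates the Euclidean norm.

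Now consider any Vnet. Let $R_0$ be the distance from $X$ to the set of Vcenters, and put $R=R_0+3d$. Vcenters with $|s|>R$ are never nearest on the closure of $X$, and we delete them. Since $L\ge3d$,

$$R\le2\max(\|s(x)-x\|,L)\qquad\text{for all }x\in X.\tag{3}$$

*Definition IV.1:* A point $x\in X$ is *anchored* if $\|s(x)-x\|\le L$. A point $y\in B$ is *stable* if $\sum_{i\le n}|s_i(y,z)-s_i(y,z')|\le\beta R$ for all $z,z'\in[0,h]$. □

The next two lemmas are proved in Appendix II.

*Lemma IV.4:* For every Vnet, $y$ is stable with probability at least $1-\delta$.

*Lemma IV.5:* The shifts and signs can be chosen so that every Vnet $v$ satisfies

$$d_P(t,v)\ge\tfrac12P\{x\text{ is not anchored}\}-14\delta.$$

We fix such a choice.

*Theorem IV.6:* Let $r\ge1$ be an integer. If $K\le(\delta^2/2)\,(m/(dL))^r$, then

$$e_K(t,P)\ge\frac12\left(1-\frac1T\binom{r-1}{k}\right)-16\delta.$$

*Proof:* By Lemma IV.5, it suffices to show that the anchored points have probability at most $\binom{r-1}k/T+3\delta$. We may assume that some point is anchored. Then (3) gives $R\le2L$, so $\beta R\le L/(qm^k)$.

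Let $y$ be stable, and put $S(y)=\{s(y,z):0<z\le h\}$. Call type $a$ *served* at $y$ if anchored points fill at least a fraction $\delta$ of the vertical segment over $y$ in band $a$. This has two consequences.

1) Some $s\in S(y)$ has $|s_i-y_i|\le L/(qm^{a_i})$ for all $i\le n$. By stability, every $s\in S(y)$ has $|s_i-y_i|\le Lm^{-a_i}$.

2) The segment has rescaled length $Lm^{a_d}$, and one Vcenter anchors a length of at most $2L$. Hence $S(y)$ has at least $\delta m^{a_d}/2$ elements.

Let $\hat a(y)$ be the coordinatewise maximum of the served types. Set $\hat a(y)=0$ if there are none or if $y$ is unstable.

Fix a vector $w$ of nonnegative integers with sum $r$. If $\hat a(y)\ge w$, then at least $\delta m^{w_d}/2$ Vcenters satisfy $|s_i-y_i|\le Lm^{-w_i}$ for every $i\le n$ with $w_i>0$. By Lemma A.1, a given Vcenter satisfies these inequalities with probability at most $L^rm^{-(r-w_d)}$. Markov's inequality gives

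$$P\{\hat a(y)\ge w\}\le(2K/\delta)(L/m)^r.$$

There are at most $d^r$ vectors $w$. Hence $|\hat a(y)|_1\ge r$ with probability at most $\delta$.

If $|\hat a(y)|_1\le r-1$, then at most $\binom{r-1}k$ types are served, since each is a $k$-element submultiset of a multiset with at most $r-1$ elements. Unstable $y$ and unserved types contribute at most $\delta$ each to the probability of being anchored. ■

### C. The Main Theorem

*Theorem IV.7:* Fix $0<\varepsilon<1/2$.

1) For fixed $d\ge2$ and $\varepsilon<1/(2d)$, we have $K^*(l,d,\varepsilon)=\Theta(l^d)$.

2) There is $c=c(\varepsilon)>0$ such that, for $2\le d\le c\ln l$,
$$l^{(1-2\varepsilon)d/4}\le K^*(l,d,\varepsilon)\le(2l)^d.$$

3) For $d\ge(\log_2l)/(2\varepsilon)$, we have $K^*(l,d,\varepsilon)\le l$.

4) Consequently,
$$\max_dK^*(l,d,\varepsilon)=l^{\Theta(\ln l)}.$$

The lower bounds hold with $P$ uniform on a convex body.

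*Proof:* The upper bounds are Proposition IV.1 and Theorem IV.3. For the lower bounds, take $k=1$, so that $T=d$. Let $m=\lfloor l/C\rfloor$, where $C=dL(4eq)^n$. By (2), the tree has at most $l$ leaves.

For 1), take $r=d$ and choose $\delta$ with $1/(2d)-16\delta>\varepsilon$. Then $C$ and $L$ are constants, and Theorem IV.6 gives $K^*=\Omega(l^d)$.

For 2), take $\delta=(1-2\varepsilon)/100$ and $r=\lceil(1-2\varepsilon)d/2\rceil$. The error in Theorem IV.6 is at least $1/2-0.41(1-2\varepsilon)>\varepsilon$. Since $q$ depends only on $\varepsilon$, we have $C=e^{O(d)}$. For small $c$, both $C$ and $2/\delta^2$ are therefore at most $l^{1/8}$. Then $m/(dL)\ge l^{5/8}$, and the theorem applies to all $K\le l^{r/2}$.

Part 4) follows from the two upper bounds and from 2) with $d=\lfloor c\ln l\rfloor$. ■

## V. Implications of the Theorem

### A. Are the Two Models Equally Efficient?

In [1], efficiency is measured by the rate at which the AE decreases. If DTs attain the rate $O(l^{-\alpha})$ on a problem, then Vnets attain $O(K^{-\alpha/d})$ by Proposition IV.1. This loss of a factor $d$ in the exponent does occur.

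*Corollary V.1:* For every $d\ge2$ and $\alpha>0$, there is a problem with zero Bayes error on which the AE of DTs is $O(l^{-\alpha})$ and that of Vnets is $\Theta(K^{-\alpha/d})$.

*Proof:* For each large $j$, take a problem with at most $2^j$ leaves on which error $1/(4d)$ requires $\Omega(2^{jd})$ Vcenters. Translate these problems into disjoint slabs of the first coordinate, and mix them with weights proportional to $2^{-\alpha j}$.

A DT with $O(2^J)$ leaves solves all the problems with $j\le J$, and has error $O(2^{-\alpha J})$. A Vnet with $K$ Vcenters has conditional error at least $1/(4d)$ on a problem with $2^j=\Theta(K^{1/d})$. ■

### B. Dependence on the Dimension

The cost of imitating a tree is not monotone in $d$. It rises to $l^{\Theta(\ln l)}$ and then falls to at most $l$. A tree extracts at most $\log_2l$ bits from a sample, so in high dimensions it can spare a feature, and a Vnet with a spare feature is as flexible as a tree.

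For the same reason, appending one constant feature to the problems in Theorem IV.7(1) reduces the number of Vcenters needed from order $l^d$ to at most $l$.

## VI. Tradeoff Between Size and Error

We now fix $d$ and ask what $l^\kappa$ Vcenters can guarantee when $1<\kappa<d$.

Say that $(t,P)$ has *precision* $b$ if the thresholds of $t$ are integers and $P$ is carried by $(0,2^b]^d$. Let $b=b(l)$ satisfy $b/\ln l\to\infty$ and $b=l^{o(1)}$. Define the guaranteed advantage

$$\Gamma_l(\kappa)=1-2\sup e_{\lfloor l^\kappa\rfloor}(t,P),$$

where the supremum is over pairs of precision $b$ with at most $l$ leaves.

*Theorem VI.1:* As $l\to\infty$,

$$\left(1-\frac1\kappa\right)^{d-1}-o(1)\le\Gamma_l(\kappa)\le\inf_{k\ge1}\frac{\binom{\lfloor k\kappa\rfloor}{k}}{\binom{d+k-1}{k}}+o(1).\tag{4}$$

The ratio on the right is at most $(k\kappa/d)^k$. Taking $k=\max(1,\lfloor d/(e\kappa)\rfloor)$ shows that both sides are $\exp(-\Theta(d/\kappa))$ for $2\le\kappa\le d/2$. In the plane, both sides tend to $1/(k+1)$ as $\kappa$ increases to $1+1/k$. In particular, the worst-case planar error tends to exactly $1/4$ as $\kappa$ increases to 2, although it is zero with $4l^2$ Vcenters.

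*Proof:* For the right inequality, fix $k$ and $\delta$. Apply Theorem IV.6 with $m=\Theta(l^{1/k})$ and $r=\lfloor k\kappa\rfloor+1$. The marginal densities of $P$ are $l^{O(1)}$, so rounding the thresholds to multiples of a suitable $l^{-O(1)}$ changes $t$ with probability $o(1)$. After scaling and translation, the precision is $O(\ln l)$. Finally, let $\delta\to0$.

For the left inequality, we construct a partition into boxes that a Vnet can realize, and show that enough of its mass lies in boxes on which $t$ is constant.

Translating $P$ by a small negative multiple of $\mathbf 1$, we may assume that almost surely no coordinate is an integer. This alters the labels with arbitrarily small probability. Put $\delta=1/\ln l$ and $D=b+1$. Let $M$ be the least power of two with $M\ge2d^2D/\delta$, and set

$$\Lambda=\ln\frac{l^\kappa}{2dDM^d},\qquad H=\ln\frac{l(2D)^d}\delta,\qquad\Sigma=\ln\frac{dD}\delta.$$

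Then $\Lambda\sim\kappa\ln l$, $H\sim\ln l$ and $\Sigma=o(\ln l)$.

Call $x$ *safe* if each coordinate is at distance at least $d\lambda/M$ from $\lambda\mathbb Z$, for every power of two $\lambda\in[M,2^b]$. After a uniform random shift from $\{0,\ldots,2^b-1\}^d$, a given point is unsafe with probability at most $2d^2D/M\le\delta$. Fix a shift of $(t,P)$ for which the unsafe points have mass at most $\delta$.

*Step 1: The partition.* Draw $d-1$ independent uniform *alarms* in $[0,\Lambda]$, and order them as $\tau_1<\cdots<\tau_{d-1}$. The *cost* of a box is minus the logarithm of its probability.

Start from $(0,2^D]^d$ with all coordinates live. A box is final if its cost exceeds $\Lambda$ or if it has no live coordinate. Otherwise, halve its longest live side, breaking ties by index. The *step* to a child is the interval (cost of parent, cost of child]. In the child, the coordinate just split is frozen permanently if this step contains an alarm or if the new side has length one.

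The depth is at most $dD$, and at most $e^\Lambda$ boxes are split at each depth. There are thus at most $2dDe^\Lambda$ final boxes.

*Step 2: The Vnet.* Divide each side $I$ of a final box into $\min(M,|I|)$ equal parts. Take the product of their midpoints as Vcenters, all with the majority label of the box. This uses at most $l^\kappa$ Vcenters.

Let $x$ be safe, let $s$ be the nearest Vcenter in its own final box, and let $s'$ belong to another final box. Consider the split that separates the two boxes. Suppose it is in coordinate $i$, with halves of length $\lambda$.

In the coordinates frozen before this split, the two boxes have the same sides, so $s$ is at least as close to $x$ as $s'$ is. In the other coordinates, all sides have length at most $2\lambda$.

- If $\lambda\ge M$, these coordinates contribute at most $d(\lambda/M)^2$ to $|x-s|^2$, while $|x_i-s_i'|\ge d\lambda/M$.
- If $\lambda<M$, these coordinates of $s$ and $s'$ are half-integers, those of $s$ are the nearest ones to $x$, and $s_i'\ne s_i$.

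In both cases $|x-s|<|x-s'|$. Hence, if $f$ is the mass of the final boxes contained in a leaf of $t$, the error is at most $(1-f)/2+\delta$. It remains to show that the mean of $f$ over the alarms is at least $(1-1/\kappa)^{d-1}-o(1)$.

*Step 3: Needed steps.* Let $W=\prod W_i$ be the leaf of $t$ containing $x$. A step on the path of $x$ is *needed* if the side $I_i$ being split is not contained in $W_i$.

Let $J_i$ be the largest dyadic subinterval of $(0,2^D]$ with $x_i\in J_i\subseteq W_i$. The box $J=\prod J_i$ takes at most $l(2D)^d$ values. It determines which splits are needed and which child is taken at each of them.

Fix the alarms and $J$. Consider the random path that follows $J$ at the needed splits and follows the conditional probabilities of $P$ at all the others. If its needed steps have total length $\xi$, the $P$-mass of its final box is $e^{-\xi}$ times the probability of the path. Summing over paths and over $J$, the needed steps of a random $x$ have total length above $H$ with probability at most $l(2D)^de^{-H}=\delta$.

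Further, the path of $x$ contains a step longer than $\Sigma$ with probability at most $dDe^{-\Sigma}=\delta$. Two alarms lie within $\Sigma$ of each other with probability $o(1)$. We call these three events *exceptional*.

*Step 4: Avoiding the alarms.* Fix $x$. Let $Z$ be the union of its needed steps, truncated after the first $H$ units of length. Let $F(\tau)$ be the length of $[0,\tau]\setminus Z$.

Given $\tau_1,\ldots,\tau_{j-1}$, the path up to and including the step containing $\tau_j$ is the same as if there were no further alarms. As $\tau_j$ ranges over $(\tau_{j-1},\Lambda]\setminus Z$, with $\tau_0=0$, the value $F(\tau_j)$ therefore sweeps at unit speed an interval containing $(F(\tau_{j-1}),\Lambda-H]$. The ordered alarms have density $(d-1)!/\Lambda^{d-1}$. Successive integration shows that, with probability

$$\left(\frac{\Lambda-H-\Sigma}{\Lambda}\right)^{d-1}=\left(1-\frac1\kappa\right)^{d-1}-o(1),$$

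no alarm lies in $Z$ and $F(\tau_{d-1})\le\Lambda-H-\Sigma$.

Suppose this happens and no exceptional event occurs. We claim that the final box of $x$ lies in $W$. Every frozen side $I_i$ lies in $W_i$. If some side does not, it is still live, so the path stopped at a cost above $\Lambda$. All the alarms then fell in distinct steps of the path and froze $d-1$ coordinates, and every later step was needed. The final cost is thus at most $F(\tau_{d-1})+\Sigma+H\le\Lambda$, a contradiction. Averaging over $x$ completes the proof. ■

## VII. Discussion

Proposition IV.1 and Theorem IV.3 hold for any number of classes, with the same proofs. The lower bounds apply to oblique trees as well, since these include the axis-parallel ones. Our upper bounds do not cover oblique trees.

Some questions remain open. The transition in Theorem IV.7 is located only up to a factor depending on $\varepsilon$. The two sides of (4) differ by a constant factor in the exponent when $2\le\kappa\le d/2$. Finally, the left inequality of (4) is proved only for precision $l^{o(1)}$, whereas Theorem IV.7 has no such restriction.

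## VIII. Summary

We have determined how many Vcenters are needed to approximate a decision tree under an arbitrary distribution. The number is of order $l^d$ in a fixed dimension and for small error, at most $l$ in high dimensions, and $l^{\Theta(\ln l)}$ in the worst dimension. Vnets can therefore lose a factor $d$ in the exponent of the approximation rate attained by trees. At moderate precision, $l^\kappa$ Vcenters with $2\le\kappa\le d/2$ guarantee an advantage of $\exp(-\Theta(d/\kappa))$ and no more.

## Appendix I: Some Standard Results

*Lemma A.1:* Let $y$ be uniform on $B$. Then $|y|_1>n-\delta$ with probability at most $\delta$. Any $j$ coordinates of $y$ have joint density at most $2^{-j}$. The projection of $B$ along an axis has $(n-1)$-volume $\mathrm{vol}(B)/2$. □

All three statements follow from the volume $(2\rho)^n/n!$ of an $\ell_1$ ball of radius $\rho$.

*Lemma A.2:* ([12]) Let $Y$ be a function of independent variables, and suppose that changing the $i$th variable changes $Y$ by at most $c_i$. Then $E\,e^{\lambda(Y-EY)}\le\exp(\lambda^2\sum c_i^2/8)$. Consequently, for $M$ such functions, each with $\sum c_i^2\le V$, we have $E\max(Y-EY)\le(V\ln M/2)^{1/2}$. □

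*Lemma A.3:* For $0<\omega\le1$, the unit sphere of a $d$-dimensional normed space has an $\omega$-net with at most $(3/\omega)^d$ points. The map $\pi(p)=p/\max(\|p\|,L)$ satisfies $\|\pi(p)-\pi(p')\|\le2\|p-p'\|/\max(\|p\|,L)$. □

## Appendix II: Proofs of Lemma IV.4 and Lemma IV.5

*Proof of Lemma IV.4:* The function $\varphi$ of (1) is convex and $R$-Lipschitz. For $\rho=\sqrt h$, $i\le n$ and $z\in[0,h]$,

$$\begin{aligned}\rho\,s_i(y,z)&\le\varphi(y+\rho\mathbf e_i,z)-\varphi(y,z)\\&\le\varphi(y+\rho\mathbf e_i,0)-\varphi(y,0)+2Rh\\&\le\rho\,s_i(y+\rho\mathbf e_i,0)+2Rh.\end{aligned}$$

Together with the symmetric lower bound, this shows that the oscillation of $s_i(y,\cdot)$ on $[0,h]$ is at most

$$s_i(y+\rho\mathbf e_i,0)-s_i(y-\rho\mathbf e_i,0)+4R\rho.$$

Along a line parallel to $\mathbf e_i$, the function $s_i$ is nondecreasing with values in $[-R,R]$. The difference above is therefore nonnegative and has integral at most $4R\rho$ along the line. By Lemma A.1, its mean over $B$ is at most $2R\rho$. The sum of the $n$ oscillations thus has mean at most $6nR\rho=\delta\beta R$. Markov's inequality gives the lemma. □

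*Proof of Lemma IV.5:* In each band we use its rescaled coordinates. Extend the random pattern of band $a$ to a pattern $t_a$ on all of $\Re^d$ by adding independent layers. For $x$ in this band and $\|u\|=1$, put

$$\Phi(x,u)=\left|\frac1Q\sum_{j=1}^Qt_a(x+ju)\right|.$$

*Step 1: Choice of the pattern.* Two points at distance $\Delta$ lie in the same box with probability at most $e^{1-\Delta}$. Indeed, they must share a layer, so their horizontal differences $\Delta_i$ sum to at least $\Delta-1$, and the probability is then $\prod(1-\Delta_i)_+$. Hence $E\,\Phi(x,u)^2\le5/Q$ and $E\,\Phi(x,u)\le3\delta$.

Group the layers of each band into *runs* of $N$ consecutive layers. The *column* of $x$ consists of the $N$ points of its run that differ from $x$ by integer multiples of $\mathbf e_d$. Let $\mathcal N$ be an $\omega$-net of the unit sphere as in Lemma A.3. Let $G(x)$ be the maximum, over $u\in\mathcal N$, of the average of $\Phi(\cdot,u)$ on the column of $x$.

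Each such average depends on at most $N+Q\le2N$ layers. For each $j$, at most one point of the column is moved into a given layer by adding $ju$. Resampling one layer therefore changes the average by at most $2/N$. By Lemma A.2,

$$E\,G(x)\le3\delta+(4\ln|\mathcal N|/N)^{1/2}\le4\delta.$$

Let $\mathcal E$ be the set of points of $X$ within distance $3Q\omega$ of the boundary of their box. Its expected probability is at most $6dQ\omega=6\delta$. We fix shifts and signs for which

$$\int G\,dP+3P(\mathcal E)\le22\delta.\tag{5}$$

This choice does not involve the Vnet.

*Step 2: The direction to the Vcenter is nearly constant on most columns.* Given a Vnet, put $u(x)=\pi(s(x)-x)$. It is a unit vector when $x$ is not anchored.

Fix a stable $y$ and a band. Let $p$ be the horizontal part of $s(y,0)-(y,0)$, and let $\zeta(z)=s_d(y,z)-z$, both in rescaled units. By (3) and Lemma A.3, $u(y,z)$ is within $4qm^k\beta=\omega/2$ of $\pi(p,\zeta(z))$.

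The curve $\zeta\mapsto\pi(p,\zeta)$ is $(2/L)$-Lipschitz. It has length at most 4, because its vertical part is monotone in $[-1,1]$ and its horizontal part has a fixed direction and a unimodal norm bounded by 1. Let $g(\zeta)\in[0,4]$ be its arc length function, which is nondecreasing.

Since $s_d$ is nondecreasing in $z$, on a run $[z_0,z_0+N]$ we have

$$\zeta(z_0)-N\le\zeta(z)\le\zeta(z_0+N)+N.$$

The oscillation of $g\circ\zeta$ on this run is therefore at most $g(\zeta(z_0+N))-g(\zeta(z_0))+4N/L$. These differences telescope, and the band has at least $L/N$ runs. The average oscillation is thus at most $8N/L\le\delta\omega$.

In all but a fraction $\delta$ of the runs, the oscillation is at most $\omega$, and then $u(y,\cdot)$ varies by at most $2\omega$. Call $x=(y,z)$ *regular* if $y$ is stable and $z$ lies in such a run. By Lemma IV.4, the irregular points have probability at most $2\delta$. For every regular column containing a point that is not anchored, a single $u^\circ\in\mathcal N$ lies within $3\omega$ of $u(x)$ throughout the column.

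*Step 3: Sliding toward the Vcenter.* Let $U$ be the set of points that are not anchored and lie at distance more than $Q$ from the complement of their band. A rescaled distance $Q$ corresponds to a horizontal $\ell_1$ distance of at most $Q/q=\delta$, and $2Q/L\le\delta$. By Lemma A.1,

$$P(U)\ge P\{x\text{ is not anchored}\}-2\delta.$$

For $1\le j\le Q$, the map $\Psi_j(x)=x+ju(x)$ moves $x\in U$ toward $s(x)$, within the same Voronoi region and the same band. It is injective. In polar coordinates about $s(x)$, its Jacobian is

$$\left(1-\frac j{\|s(x)-x\|}\right)^{d-1}\ge1-\frac{dQ}L\ge1-\delta.$$

Hence, for every measurable $A\subseteq X$,

$$P\{x\in U:\Psi_j(x)\in A\}\le P(A)/(1-\delta).\tag{6}$$

For a regular $x\in U$, the points $\Psi_j(x)$ and $x+ju^\circ$ lie in the same box unless $\Psi_j(x)\in\mathcal E$. From (5) and (6),

$$\int_U\Phi(x,u(x))\,dP\le2\delta+\int G\,dP+\frac{2P(\mathcal E)}{1-\delta}\le24\delta.$$

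The Vnet gives one label to all of $\Psi_1(x),\ldots,\Psi_Q(x)$. It therefore misclassifies at least a fraction $(1-\Phi(x,u(x)))/2$ of them. Apply (6) to the misclassified set and average over $j$ to obtain

$$d_P(t,v)\ge\frac{1-\delta}2\,(P(U)-24\delta)\ge\frac12P\{x\text{ is not anchored}\}-14\delta.\qquad\square$$
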